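\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}_m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sturges' Rule and Histogram Interpolation Revisited:\\
Exact Minimax Exponents and a Sharp Threshold\\ for the Number of Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A histogram with about $\log n$ equal bins is the default summary of a sample, and interpolating it is a cheap way to estimate a density. This paper determines what any such method can achieve when the density is analytic on a bounded interval. For every sample size $n$ and number of bins $B$, the minimax mean integrated squared error equals $\exp\{-2B\,\Phi((\log n)/(2B))\}$ up to a power of $B$. The function $\Phi$ comes from an obstacle problem for a Green potential and is explicit for densities analytic in a strip. Under Sturges' rule the best rate is therefore $n^{-\alpha+o(1)}$, with an exact exponent $\alpha$ that is always less than one. For densities analytic in the Bernstein ellipse with parameter $\rho$, binning becomes asymptotically free at the sharp threshold $B=(\log n)^2/\{4(\log\rho)^2\log\log n\}$. At an endpoint of the support the transition occurs at order $(\log n)^2$, and the loss of efficiency is found in closed form. The same analysis gives the exact trade-off between accuracy and conditioning in the impossibility theorem of Platte, Trefethen and Kuijlaars.
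\end{abstract}

\section{Introduction}
\label{sec-intro}

The histogram is the oldest nonparametric density estimator, and it is often the only form in which data are stored or published. \citet{Sturges:1926} proposed using $1+\log_2 n$ equal bins for $n$ observations, and his rule remains a software default. As an estimator in its own right, a histogram needs many more bins, of order $n^{1/3}$ \citep{Scott:1979, Freedman:1981}. A histogram can also serve as a summary from which a smooth estimate is computed. This is the idea behind histosplines \citep{Boneva:1971, Wahba:1975}, binned kernel estimators \citep{Hall:1996}, and higher-order estimators for binned data \citep{Minnotte:1998}. That theory concerns densities with a fixed number of derivatives, for which the number of bins must grow like a power of $n$.

\citet{Tenkorang:2025} recently proposed SHIDE, which adds bounded noise to the data, bins the result by Sturges' rule, and interpolates the histogram. Their aims are a polynomial convergence rate, good behavior on bounded supports, and a cost based on $B=O(\log n)$ bins. Their rate calculation, however, uses bins of width $n^{-1/5}$. With only two derivatives this cannot be avoided: on $[-1,1]$, the perturbation $B^{-2}\sin(\pi Bx)$ changes no bin probability, so the error from the bin counts is at least of order $B^{-4}$. The natural setting for their three aims is that of analytic densities, such as the truncated normal in their simulations. There the raw data give a mean integrated squared error (MISE) of order $(\log n)/n$ \citep{Ibragimov:2001}, and the effective number of parameters is of order $\log n$, just like Sturges' number. This raises two questions. What is the best rate attainable from a Sturges histogram? How many equal bins are needed to lose nothing?

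We answer both questions, for all estimators based on the counts. Theorem~\ref{thm:rate} gives the minimax risk for every $n$ and $B$, both integrated and pointwise, up to a power of $B$. With $B$ of order $\log n$ it yields an exact exponent, and shows that a power of $n$ is always lost near the boundary. Theorem~\ref{thm:threshold} shows that the loss in MISE disappears at a sharp threshold of order $(\log n)^2/\log\log n$, with an explicit constant. Theorem~\ref{thm:boundary} gives the limiting efficiency at an endpoint.

The closest earlier work is in numerical analysis. Using an inequality of \citet{Coppersmith:1992}, \citet{Platte:2011} proved that a method which recovers analytic functions from $B$ equispaced samples with error $\exp(-sB^\eta)$, $1/2<\eta\le1$, has condition number at least $\exp(cB^{2\eta-1})$ for some unspecified $c>0$. Extensions and stable methods appear in \citet{Adcock:2019}, \citet{Demanet:2019} and \citet{Adcock:2023}. These results suggest that about $(\log n)^2$ bins are needed. This turns out to be the right order at an endpoint, but too large for the MISE. To our knowledge, the optimal exponents in the impossibility theorem have not been determined before, and Theorem~\ref{thm:ptk} supplies them. Our tools are classical. Equilibrium problems with an upper constraint are due to \citet{Rakhmanov:1996} and \citet{Dragnev:1997}. They were applied to polynomials bounded on a grid by \citet{Rakhmanov:2007}, and to rational functions on discrete sets by \citet{Beckermann:2010}. Blaschke products are the standard extremal functions for bounded analytic classes \citep{Fisher:1980}.

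Section~\ref{sec-potential} sets up the model and the obstacle problem that governs it. Section~\ref{sec-methods} constructs two estimators, one for coarse histograms and one for fine ones. Section~\ref{sec-theory} gives the minimax rates and their deterministic counterpart. Section~\ref{sec-bins} treats the choice of the number of bins, and Section~\ref{sec-discussion} discusses the scope of the results. All proofs are in the Supplement.

\section{Histograms and Potentials}
\label{sec-potential}

\subsection{The Model}

Let $X_1,\dots,X_n$ be independent with density $f$ on $I=[-1,1]$. The bin edges are $x_j=-1+2j/B$, $j=0,\dots,B$, and only the $B$ bin counts are observed. Equivalently, we observe the empirical distribution function $F_n$ at the edges.

\begin{assumption}\label{assump:f}
The set $D\subset\mathbb C$ is open, convex and symmetric about the real axis. It contains $I$ and lies in a horizontal strip. For a fixed $M>1/2$, the class $\F$ consists of the probability densities on $I$ that extend holomorphically to $D$ with $|f|\le M$.
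\end{assumption}

This assumption is in force throughout. The main examples are the strip $\{|\Im z|<d\}$ and the Bernstein ellipse $E_\rho$, the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. Every density analytic on $I$ belongs to $\F$ for some ellipse and some $M$. With $\|\cdot\|$ the $L^2$ norm, define
\[
R(n,B)=\inf_{\widehat f}\sup_{f\in\F}\E\|\widehat f-f\|^2,
\qquad
R_x(n,B)=\inf_{\widehat f}\sup_{f\in\F}\E\{\widehat f(x)-f(x)\}^2,
\]
where the infima are over all functions of the counts. We write $R(n,\infty)$ and $R_x(n,\infty)$ for the risks when the raw sample is available. Requiring $\widehat f$ to be a density does not change $R$, since projection onto the densities cannot increase the loss.

\subsection{An Obstacle Problem}

Let $\psi$ map $D$ conformally onto the unit disc, with $\psi$ real and increasing on $D\cap\mathbb R$. For $y\in I$, $z\in D$ and a measure $\mu$ on $I$, put
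\[
\beta_y(z)=\frac{\psi(z)-\psi(y)}{1-\psi(y)\psi(z)},\qquad
g(z,y)=-\log|\beta_y(z)|,\qquad
G^\mu(z)=\int g(z,y)\,d\mu(y).
\]
Thus $g$ is the Green function of $D$. Let $\sigma$ be the uniform distribution on $I$.

A product of factors $\beta_y$ whose zeros are distributed like $B\mu$ has modulus about $\exp(-BG^\mu)$. If the zeros are to be bin edges, then $\mu\le\sigma$. If the data have noise level $e^{-aB}$, nothing is gained by making the product smaller than this level. These two constraints define the following problem.

\begin{proposition}\label{prop:obstacle}
For each $a>0$ there is a unique measure $\mu_a$ such that
\begin{equation}\label{eq:obstacle}
0\le\mu_a\le\sigma,\qquad G^{\mu_a}\le a\ \text{ on } D,\qquad
G^{\mu_a}=a\ \text{ on }\supp(\sigma-\mu_a).
\end{equation}
Its potential $U_a=G^{\mu_a}$ is the pointwise largest of the potentials $G^\mu$ with $0\le\mu\le\sigma$ and $G^\mu\le a$. The function
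\[
\Phi(a)=\min_{x\in I}U_a(x)
\]
is concave and nondecreasing, and $0<\Phi(a)<a$ for every $a>0$.
\end{proposition}

For a strip the solution can be written down.

\begin{proposition}\label{prop:strip}
Let $D=\{|\Im z|<d\}$. For $0\le r<1$ put
\[
s_r(t)=\left\{\frac{\cosh(\pi t/d)-\cosh(\pi r/d)}{\cosh(\pi/d)-\cosh(\pi r/d)}\right\}^{1/2},
\qquad
V_r(x)=\frac12\int_{\max(|x|,r)}^\infty\log\left|\frac{1+s_r(t)}{1-s_r(t)}\right|dt .
\]
If $0<a<V_0(0)$, there is a unique $r\in(0,1)$ with $V_r(0)=a$. If $a\ge V_0(0)$, put $r=0$. In both cases $U_a=V_r$ on $I$ and $\Phi(a)=V_r(1)$.
\end{proposition}

\section{Histogram Interpolation}
\label{sec-methods}

\subsection{Interpolation at Selected Edges}
\label{sec-blaschke}

The first estimator merges some bins and then interpolates exactly. Given $a>0$, let $Z$ consist of $\pm1$ and of the edges $x_j$, $j\ge1$, for which
\[
\lfloor B\mu_a([-1,x_j])\rfloor>\lfloor B\mu_a([-1,x_{j-1}])\rfloor .
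\]
Thus edges are retained in proportion to $d\mu_a/d\sigma$. For $y\in Z$ define
\begin{equation}\label{eq:basis}
b=\prod_{y'\in Z}\beta_{y'},\qquad b_y=\frac{b}{\beta_y},\qquad
L_y(x)=\frac{b_y(x)}{b_y(y)}\cdot\frac{1-\psi(y)^2}{1-\psi(y)\psi(x)} .
\end{equation}
The function $L_y$ equals one at $y$ and vanishes on the rest of $Z$. We take $a=(\log n)/(2B)$, so that $e^{-aB}=n^{-1/2}$, and set
\begin{equation}\label{eq:est1}
\widetilde f(x)=\sum_{y\in Z}F_n(y)\,L_y'(x).
\end{equation}
This estimate reproduces the relative frequency of every merged bin.

\subsection{Least Squares with Polynomials}

When $B$ is much larger than $\log n$, we need bounds that do not lose powers of $B$. Let $\Pi$ be the orthogonal projection that replaces a function by its bin averages. Let $\Pm$ be the polynomials of degree at most $m<B$, let $P$ be the orthogonal projection onto $\Pm$, and let $\Gamma$ be the restriction of $P\Pi$ to $\Pm$. With $\widehat f_H$ the density histogram, the second estimator is
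\begin{equation}\label{eq:est2}
\widehat f_m=\mathop{\rm argmin}_{q\in\Pm}\|\Pi q-\widehat f_H\|=\Gamma^{-1}P\widehat f_H .
\end{equation}
Its stability depends on how well the bin averages of a polynomial control the polynomial itself. Put $\lambda_0=1$ and
\[
\lambda_m=\prod_{i=1}^m\frac{B-i}{B+i}.
\]

\begin{proposition}\label{prop:poly}
Let $1\le m<B$.
\begin{enumerate}[(i)]
\item Every $q\in\Pm$ satisfies $\|q\|^2\le\lambda_m^{-1}\|\Pi q\|^2$.
\item If $m\le B/2$, then $\tr(\Gamma^{-1})\le m+1+2m^4/(B^2\lambda_m)$.
\item If $m/B\to0$ and $m^2/B\to\infty$, there are nonzero $q\in\Pm$ with $\int q=0$ and
$\|q\|^2\ge\exp\{(1-o(1))\,m^2/B\}\,\|\Pi q\|^2$.
\end{enumerate}
\end{proposition}

Since $\log\lambda_m^{-1}\sim m(m+1)/B$ when $m/B\to0$, part (iii) shows that the exponent in (i) is sharp. Part (i) has no prefactor. This matters because the threshold in Section~\ref{sec-bins} occurs when $\lambda_m^{-1}$ is itself only about $m$. The proof uses a Markov operator that turns the bin integrals of a polynomial into expected integrals over uniform spacings.

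\section{Theoretical Analysis}
\label{sec-theory}

\subsection{Minimax Rates}

\begin{theorem}\label{thm:rate}
There is a constant $C=C(D,M)$ such that, for all $n\ge2$, $B\ge2$ and $x\in I$, with $a=(\log n)/(2B)$,
\begin{align*}
B^{-C}e^{-2B\Phi(a)}&\le R(n,B)\le B^{C}e^{-2B\Phi(a)},\\
B^{-C}e^{-2BU_a(x)}&\le R_x(n,B)\le B^{C}e^{-2BU_a(x)}.
\end{align*}
The estimator \eqref{eq:est1} attains all the upper bounds. In particular, if $(\log n)/(2B)$ converges to a limit $a\in(0,\infty)$, then
\[
R(n,B)=n^{-\alpha(a)+o(1)},\qquad \alpha(a)=\Phi(a)/a\in(0,1).
\]
\end{theorem}

Sturges' rule corresponds to $a=(\log2)/2$. It therefore supports a polynomial rate, which is faster than $n^{-4/5}$ if $\alpha(a)>4/5$ and slower if $\alpha(a)<4/5$. No constant multiple of Sturges' number attains the exponent one, however large the domain $D$.

The pointwise statement shows where the loss occurs. For a strip with $a<V_0(0)$, Proposition~\ref{prop:strip} gives the rate $n^{-1+o(1)}$ on the central interval $[-r,r]$. The exponent then decreases strictly toward the endpoints, so the boundary zone has a width $1-r$ that does not shrink with $n$. When $a\ge V_0(0)$, the central interval disappears and
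\[
U_a(x)=\frac12\int_{-1}^1\log\coth\frac{\pi|x-y|}{4d}\,dy .
\]
For example, with $d=1/5$ and Sturges' rule, the exponent is about $0.906$ at the center and about $0.453$ for the MISE.

The loss is caused by the equal spacing. If $D=E_\rho$ and the edges are the Chebyshev points $-\cos(j\pi/B)$, the classical bounds for Chebyshev interpolation show that the derivative of the polynomial interpolant of $F_n$ has MISE at most $B^C(\rho^{-2B}+1/n)$. By contrast, adding narrow noise before binning, as SHIDE does, cannot remove the loss.

\begin{proposition}\label{prop:noise}
Let $(\log n)/(2B)\to a\in(0,\infty)$ and $\gamma>0$. Replace each $X_i$ by any prescribed number of values $X_i+\varepsilon_{ij}$, where the noise is independent of the sample and $|\varepsilon_{ij}|\le n^{-\gamma}$. Record how many of these values fall in each bin and on each side of $I$. The minimax MISE from this record is at least $n^{-\alpha(a/N)+o(1)}$, where $N=1+\lceil1/(2\gamma)\rceil$.
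\end{proposition}

\subsection{Comparison with the Impossibility Theorem}

Let $\mathcal A:\mathbb R^{B+1}\to C(I)$ be any map, linear or not. Its error $e(\mathcal A)$ is the supremum of
\[
\max_I\big|\mathcal A\{F(x_0),\dots,F(x_B)\}-F\big|
\]
over all $F$ that are holomorphic on $D$, real on $I$ and bounded by one. Its condition number $\kappa(\mathcal A)$ is its Lipschitz constant for the maximum norms.

\begin{theorem}\label{thm:ptk}
There is a constant $C=C(D)$ such that the following hold for all $a>0$ and $B\ge2$.
\begin{enumerate}[(i)]
\item Some linear map has $e(\mathcal A)\le B^Ce^{-B\Phi(a)}$ and $\kappa(\mathcal A)\le B^Ce^{B\{a-\Phi(a)\}}$.
\item Every map satisfies $e(\mathcal A)+e^{-aB}\kappa(\mathcal A)\ge B^{-C}e^{-B\Phi(a)}$.
\end{enumerate}
Hence, for $s>0$ and $t\ge0$, there are maps with error at most $e^{-sB+o(B)}$ and condition number at most $e^{tB+o(B)}$ if and only if
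\[
s\le\Phi(s+t).
\]
\end{theorem}

Since $\Phi(s)<s$, the value $t=0$ is excluded. That statement is the exponential case of the theorem of \citet{Platte:2011}. Theorem~\ref{thm:ptk} identifies the whole set of attainable pairs $(s,t)$.

\section{Selection of the Number of Bins}
\label{sec-bins}

In this section $D=E_\rho$, the number of bins $B=B_n$ depends on $n$, and limits are taken as $n\to\infty$. Let $d\omega(x)=dx/(\pi\sqrt{1-x^2})$, and define
\[
m_n=\frac{\log n}{2\log\rho},\qquad
B_n^*=\frac{(\log n)^2}{4(\log\rho)^2\,\log\log n}.
\]
Here $m_n$ is the degree at which the polynomial approximation error $\rho^{-m}$ reaches $n^{-1/2}$.

\subsection{The Threshold for the MISE}

\begin{theorem}\label{thm:threshold}
With raw data, $R(n,\infty)\sim(m_n/n)\sup_{f\in\F}\int f\,d\omega$. With binned data,
\[
\frac{R(n,B)}{R(n,\infty)}\longrightarrow
\begin{cases}
1,&\text{if }\liminf B/B_n^*>1,\\[3pt]
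\infty,&\text{if }\limsup B/B_n^*<1.
\end{cases}
\]
Moreover, whenever $B/\log n\to\infty$,
\begin{equation}\label{eq:logrisk}
\log\{nR(n,B)\}\sim\max\{\log m_n,\ m_n^2/B\}.
\end{equation}
\end{theorem}

The risk has two parts. The interior contributes a term of order $m_n/n$, as it does with raw data. The two endpoints contribute about $\exp(m_n^2/B)/n$. The threshold is the value of $B$ at which these balance. It follows that a rule $B_n$ is asymptotically lossless for every $\rho>1$ if and only if
\[
B_n\,\frac{\log\log n}{(\log n)^2}\longrightarrow\infty .
\]
The square of Sturges' number is such a rule.

Theorems~\ref{thm:rate} and~\ref{thm:threshold} overlap, and comparing them gives the behavior of $\Phi$ near zero.

\begin{corollary}\label{cor:small}
For $D=E_\rho$, we have $a-\Phi(a)\sim a^2/\{2(\log\rho)^2\}$ as $a\to0$.
\end{corollary}

For $s>0$ and $1/2<\eta<1$, apply Theorem~\ref{thm:ptk} with $B\Phi(a)=sB^\eta\pm(C+1)\log B$. The least condition number compatible with error $\exp(-sB^\eta)$ is then
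\[
\exp\left[\{1+o(1)\}\,\frac{s^2B^{2\eta-1}}{2(\log\rho)^2}\right].
\]
This gives the sharp constant, for ellipses, in the remaining cases of the impossibility theorem.

\subsection{Efficiency at the Boundary}

Define
\[
h(t)=\left\{\frac{\sinh(t/2)}{t/2}\right\}^2,\qquad
Q(\tau)=\frac1\tau\int_0^\tau h(t)\,dt,
\]
with $h(0)=Q(0)=1$ and $Q(\infty)=\infty$.

\begin{theorem}\label{thm:boundary}
Let $x=\pm1$. With raw data, $R_x(n,\infty)\sim\{m_n^2/(2n)\}\sup_{f\in\F}f(x)$. If $m_n^2/B\to\tau\in[0,\infty]$, then
\[
\frac{R_x(n,B)}{R_x(n,\infty)}\longrightarrow Q(\tau).
\]
\end{theorem}

The transition at an endpoint is gradual. Since $Q(\tau)=1+\tau^2/36+O(\tau^4)$, the cost is small at first: with $B=m_n^2$ bins it is about three percent. It then grows exponentially in $\tau$. Between $B_n^*$ and $m_n^2$ there is a range in which the histogram is fully efficient for the MISE and has efficiency zero at the boundary.

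\section{Discussion}
\label{sec-discussion}

For analytic densities on a bounded interval, interpolation of a Sturges histogram can achieve a polynomial rate, and the best exponent is $\Phi(a)/a$ at $a=(\log2)/2$. This exponent is always less than one. Full efficiency with equal bins requires nearly the square of Sturges' number, although the effective dimension of the problem is only of order $\log n$.

The results have three limitations. First, the support is known and the edges are fixed, whereas SHIDE fits its bins to the range of the pseudo-data. Second, the estimators use the domain $D$, and we do not know whether the exponent in Theorem~\ref{thm:rate} can be attained for all domains at once. Third, the sharp threshold and the boundary efficiency are proved only for ellipses. For other domains we expect the same statements, with a constant determined by the Green equilibrium density near the endpoints, but we have not proved this.

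\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proofs}

Constants $c,C>0$ depend only on $D$ and $M$, and also on $\gamma$ in the proof of Proposition~\ref{prop:noise}. For $B\ge2$, we write $u\lesssim v$ when $u\le B^Cv$. We use the following standard results.

\begin{enumerate}[(F1)]
\item \emph{Two-point bound} \citep[Ch.~2]{Tsybakov:2009}. Suppose that the laws of one observation under $f_1$ and $f_0$ have $\chi^2$ divergence at most $1/n$. Then, for any seminorm, the minimax squared error from $n$ independent observations is at least an absolute constant times the squared distance between $f_0$ and $f_1$.
\item \emph{Van Trees inequality} \citep{vanTrees:1968, Gill:1995}. In a smooth model with parameter $\theta\in[-\delta,\delta]^m$ and Fisher information matrix $\mathcal I(\theta)$, give the coordinates independent prior densities $\delta^{-1}\cos^2\{\pi\theta_k/(2\delta)\}$. The Bayes quadratic risk is at least $\tr[\{\E\,\mathcal I(\theta)+\pi^2\delta^{-2}\mathrm{Id}\}^{-1}]$.
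\item \emph{Polynomial bounds} \citep[see][]{Trefethen:2013}. If $D=E_\rho$, every $f\in\F$ is within $C\rho^{-m}$ of $\Pm$ uniformly on $I$. Every $q\in\Pm$ satisfies $\sup_{E_\rho}|q|\le\rho^m\max_I|q|$. Expansion in Legendre polynomials gives $\max|q|\le(m+1)\|q\|$, both on $I$ and on $[0,1]$.
\item \emph{Szeg\H{o}'s theorem for Legendre polynomials} \citep{Grenander:1958}. Let $\phi_k$ be the orthonormal Legendre polynomials on $I$. For positive continuous $v$, put $H_m(v)=(\int v\phi_j\phi_k)_{0\le j,k\le m}$. The empirical distribution of the eigenvalues of $H_m(v)$ converges to the law of $v$ under $\omega$. By interlacing, this remains true when the row and column with index $0$ are deleted.
\item \emph{Convex conformal maps} \citep[Ch.~2]{Duren:1983}. Since $D$ is convex, $|(\psi^{-1})'(\zeta)|\ge|(\psi^{-1})'(0)|/(1+|\zeta|)^2$. Hence $\psi'$ is bounded on $D$.
\end{enumerate}

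Because $\psi(I)$ is a compact subset of the disc, (F5) gives, for $x,y\in I$,
\begin{equation}\label{eq:beta}
\sup_D|\beta_y'|\le C,\qquad \beta_y'(x)\ge c_1,\qquad |\beta_y(x)|\ge c_1|x-y|,
\end{equation}
with some $c_1\in(0,1]$. Also, $g(z,y)+\log|z-y|$ is smooth. Hence for $0\le\mu\le\sigma$ the potential $G^\mu$ is continuous on $D$ and tends to zero as $|\psi(z)|\to1$. For real $x,x'$ in a fixed neighborhood of $I$, it satisfies
\begin{equation}\label{eq:modulus}
|G^\mu(x)-G^\mu(x')|\le Ct(1+|\log t|),\qquad t=|x-x'|.
\end{equation}

\subsection{Proof of Proposition \ref{prop:obstacle}}
\begin{proof}
The densities of the measures $0\le\mu\le\sigma$ form a weakly compact convex subset of $L^2(I)$, and $g$ is a symmetric Hilbert--Schmidt kernel. Therefore $\int G^\mu d\mu-2a\mu(I)$ has a minimizer $\mu_a$ in this set. The first-order condition is
\[
\int(U_a-a)\,d(\mu-\mu_a)\ge0\qquad\text{for all }0\le\mu\le\sigma .
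\]
It shows that $\mu_a=0$ on $\{U_a>a\}$ and $\mu_a=\sigma$ on $\{U_a<a\}$. By continuity, $U_a\le a$ on $\supp\mu_a$ and $U_a\ge a$ on $\supp(\sigma-\mu_a)$. Since $U_a$ is harmonic off $\supp\mu_a$, the maximum principle gives \eqref{eq:obstacle}.

Now let $\mu_a$ be any solution of \eqref{eq:obstacle}, and let $0\le\mu\le\sigma$ with $G^\mu\le a$. On the open set $\{U_a<a\}$ we have $\mu\le\sigma=\mu_a$, so $G^\mu-U_a$ is subharmonic there. It is nonpositive on the rest of $D$ and tends to zero at the boundary. Thus $G^\mu\le U_a$. This proves maximality, and uniqueness follows because a potential determines its measure. Applying maximality to $\mu_{a'}$ with $a'<a$, and to convex combinations of such solutions, shows that $a\mapsto U_a(x)$ is nondecreasing and concave. The same then holds for $\Phi$.

By \eqref{eq:obstacle}, $\mu_a\ne0$, so $\Phi(a)>0$. Suppose that $\Phi(a)=a$. Then $a-U_a$ is positive and harmonic on $D\setminus I$ and vanishes on $I$. Hopf's lemma in the variable $\sqrt{z-1}$ gives $\liminf_{t\downarrow0}\{a-U_a(1+t)\}/\sqrt t>0$. This contradicts \eqref{eq:modulus}.
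\end{proof}

\subsection{Proof of Proposition \ref{prop:strip}}
\begin{proof}
Let $D_+=\{\Re z>0,\ 0<\Im z<d\}$. The function $\cosh(\pi z/d)$ maps $D_+$ onto the upper half-plane, so $s_r$ maps it onto the first quadrant. Put $W=\artanh s_r$, so that $0<\Im W<\pi/2$ on $D_+$. On $(r,1)$ we have $0<s_r<1$ and $\Im W=0$. On $(1,\infty)$ we have $s_r>1$ and $\Im W=\pi/2$. On the rest of $\partial D_+$, the function $s_r$ is purely imaginary and $\Re W=0$. Also, $W-i\pi/2$ decays exponentially as $\Re z\to\infty$, and it is bounded apart from a logarithmic singularity at $z=1$.

For $z=x+iy\in D_+$ define
\[
V(z)=\Re\int_z^{z+\infty}\{W(\zeta)-i\pi/2\}\,d\zeta,
\qquad\text{so that}\qquad
\partial_xV=-\Re W,\quad \partial_yV=\Im W-\pi/2 .
\]
Then $V=0$ on the upper side of $D_+$ and $\partial_xV=0$ on its left side. Extend $V$ to $D$ by even reflection in both axes. The result is continuous, harmonic off $I$, and zero on the boundary and at infinity. The jump of $\partial_yV$ across the real axis gives $-\Delta V=2\pi\mu$, where $\mu$ has density
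\[
\frac12-\frac1\pi\arctan|s_r(x)|\quad\text{for }|x|<r,
\qquad\quad \frac12\quad\text{for }r<|x|<1 .
\]
Hence $V=G^\mu$ with $0\le\mu\le\sigma$. On the real axis $V=V_r$, which is constant on $[-r,r]$ and strictly decreasing in $|x|$ beyond $r$. So $\mu$ satisfies \eqref{eq:obstacle} with $a=V_r(0)$. When $r=0$ we have $\mu=\sigma$, which satisfies \eqref{eq:obstacle} for every $a\ge V_0(0)$.

The density of $\mu$ is continuous in $r$ and tends to zero on $(-1,1)$ as $r\to1$. Thus $V_r(0)$ takes every value in $(0,V_0(0))$. The value of $r$ is unique because $[-r,r]=\{x\in I:U_a(x)=a\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}
\begin{proof}
The statements are invariant under an affine change of variable, so we work on $[0,1]$. Let $p_k$ be the orthonormal Legendre polynomials there, with signs chosen so that $p_k(0)=\sqrt{2k+1}$. We use two known operators, the Beta operator \citep{Lupas:1972} and the Bernstein--Durrmeyer operator \citep{Derriennic:1981}, and verify the properties we need.

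\smallskip\noindent(i)
Let $Y_x\sim\mathrm{Beta}(Bx,B(1-x))$, with $Y_0=0$ and $Y_1=1$. For a polynomial $p$, put $\bar p(u)=\int_0^up$ and
\[
Tp(x)=\frac{d}{dx}\,\E\,\bar p(Y_x).
\]
We have $\E Y_x^k=(Bx)_k/(B)_k$, where $(\cdot)_k$ is the rising factorial. So $T$ preserves degrees, and in degree $k$ it multiplies the leading coefficient by $\prod_{i=1}^kB/(B+i)$. Also $T1=1$ and $\int Tp=\int p$. Since $Y_x$ is stochastically increasing in $x$, $p\ge0$ on $[0,1]$ implies $Tp\ge0$ there. The Cauchy--Schwarz inequality for the positive functional $p\mapsto Tp(x)$ gives $(Tp)^2\le T(p^2)$. Integrating,
\begin{equation}\label{eq:contraction}
\|Tp\|\le\|p\| .
\end{equation}

The variable $Y_{j/B}$ has the law of the $j$th order statistic of $B-1$ independent uniforms. The spacing between the $j$th and $(j+1)$th of these contains $u$ with probability $\pi_j(u)=\binom{B-1}{j}u^j(1-u)^{B-1-j}$. Therefore
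\[
\int_{j/B}^{(j+1)/B}Tp=\int_0^1p\,\pi_j,\qquad j=0,\dots,B-1 .
\]
It follows that $\langle\Pi Tp,\Pi T\tilde p\rangle=\langle\mathcal Mp,\tilde p\rangle$, where $\mathcal Mp=B\sum_j\pi_j\int p\,\pi_j$. The operator $\mathcal M$ is symmetric. It maps $u^k$ to $\E(J+1)_k/(B+1)_k$, with $J\sim\mathrm{Binomial}(B-1,u)$. For $k<B$, this is a polynomial of degree $k$ with leading coefficient $\lambda_k$. Hence $\mathcal Mp_k=\lambda_kp_k$, and the polynomials
\[
q_k=\lambda_k^{-1/2}\,Tp_k,\qquad 0\le k<B,
\]
are such that the $\Pi q_k$ are orthonormal. If $q=\sum_{k\le m}\theta_kq_k$, then \eqref{eq:contraction} gives
\[
\|q\|^2\le\sum_{k\le m}\theta_k^2/\lambda_k\le\lambda_m^{-1}\|\Pi q\|^2 .
\]

\smallskip\noindent(ii)
From the leading coefficients computed above,
\begin{equation}\label{eq:lead}
\frac{\text{leading coefficient of }p_k}{\text{leading coefficient of }q_k}
=\prod_{i=1}^k(1-i^2/B^2)^{1/2}.
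\end{equation}
The change of basis from $(p_k)$ to $(q_k)$ is triangular, so $\det\Gamma=\prod_{k=1}^m\prod_{i=1}^k(1-i^2/B^2)$. By (i), the eigenvalues $\gamma_0,\dots,\gamma_m$ of $\Gamma$ lie in $[\lambda_m,1]$. For $m\le B/2$ we obtain
\[
\sum_i(\gamma_i^{-1}-1)\le\lambda_m^{-1}\sum_i(1-\gamma_i)
\le-\lambda_m^{-1}\log\det\Gamma\le\frac{2m^4}{B^2\lambda_m}.
\]

\smallskip\noindent(iii)
Checking on monomials gives $Tp(0)=B\int_0^1\bar p(u)\,u^{-1}(1-u)^{B-1}du$. For $k\ge1$, Legendre's equation gives $\bar p_k(u)=-u(1-u)p_k'(u)/\{k(k+1)\}$. Put $t_k=k(k+1)/B$. Integrating by parts,
\[
Tp_k(0)=-\frac1{t_k}\int_0^1p_k'(u)(1-u)^Bdu
=\frac{p_k(0)-\mathcal Mp_k(0)}{t_k}=\frac{(1-\lambda_k)\sqrt{2k+1}}{t_k}.
\]
Consequently
\begin{equation}\label{eq:ek}
e_k:=q_k(0)=\sqrt{2k+1}\;\frac{2\sinh(\Lambda_k/2)}{t_k},
\qquad \Lambda_k=-\log\lambda_k=\sum_{i=1}^k2\artanh\frac iB .
\end{equation}
Here $\Lambda_k\ge t_k$, and $\Lambda_k/t_k\to1$ uniformly in $k\le m$ when $m/B\to0$. Define
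\begin{equation}\label{eq:qstar}
q^*=\sum_{k=1}^me_kq_k,\qquad S_m=\sum_{k=1}^me_k^2 .
\end{equation}
Since $q_0=1$, we have $\int q^*=0$. Also $\|\Pi q^*\|^2=q^*(0)=S_m$. By (F3), $\|q^*\|^2/\|\Pi q^*\|^2\ge S_m/(m+1)^2$. Now $e_k^2\ge(2k+1)h(t_k)$, and $h$ is increasing. Keeping only the terms with $k\ge(1-\epsilon)m$ gives
\[
S_m\ge\epsilon m^2\,h\{(1-\epsilon)^2m^2/B\}.
\]
Since $\log h(t)\sim t$ as $t\to\infty$ and $\epsilon\in(0,1)$ is arbitrary, (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We first estimate the products in \eqref{eq:basis}. Fix $a>0$ and write $w(x)=e^{-BU_a(x)}$.

\begin{lemma}\label{lem:products}
The following hold uniformly in $a>0$, $x\in I$ and $y\in Z$.
\begin{enumerate}[(a)]
\item $w(x)\lesssim|b(x)|+|b'(x)|\lesssim w(x)$.
\item $|L_y(x)|+|L_y'(x)|\lesssim e^{aB}w(x)$.
\item If $x$ is within $2/B$ of an edge not in $Z$, then $w(x)\lesssim e^{-aB}$. Hence $|b(x_j)|\lesssim e^{-aB}$ for all $j$.
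\item $e^{-B\Phi(a)}\lesssim\max_I|b|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each bin has $\mu_a$-mass at most $1/B$. So the rule in Section~\ref{sec-blaschke} selects exactly $\lfloor B\mu_a([-1,x_j])\rfloor$ of the edges $x_1,\dots,x_j$, before $\pm1$ are added. It follows that
\[
|\#(Z\cap J)-B\mu_a(J)|\le4\qquad\text{for every interval }J\subset I.
\]
Put $t_*=\log(B/c_1)$ and $g_*=\min(g,t_*)$. By \eqref{eq:beta}, $g(x,y)>t_*$ forces $|x-y|<1/B$, and $\int(g-g_*)\,d\sigma\le1/B$. The sets $\{y\in I:g(x,y)>t\}$ are intervals, because $\beta_y(x)$ is monotone in $y$. Integrating the last display over these sets for $0<t<t_*$ gives
\begin{equation}\label{eq:discrete}
\Big|\sum_{y\in Z}g_*(x,y)-BU_a(x)\Big|\le4t_*+1\le C\log B .
\end{equation}

A product of the factors $|\beta_y(x)|$, $y\in Z$, with at most two factors omitted, is at most $e^{2t_*}\exp\{-\sum_Zg_*(x,y)\}\lesssim w(x)$. By the product rule and \eqref{eq:beta}, each of $|b|$, $|b'|$, $|b_y|$ and $|b_y'|$ is therefore $\lesssim w$ on $I$.

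For the lower bound, let $y$ maximize $g(x,\cdot)$ over $Z$. At most one edge lies at distance less than $1/B$ from $x$, so $g(x,\cdot)\le t_*$ on the rest of $Z$. Hence $w(x)\lesssim|b_y(x)|$ and $|b_y'(x)/b_y(x)|\lesssim1$. The identity $\beta_y'b_y=b'-b\,b_y'/b_y$ completes the proof of (a). Taking $x=y\in Z$ gives $e^{-aB}\le w(y)\lesssim|b_y(y)|$, which proves (b).

If $x_j\notin Z$, then $\mu_a([x_{j-1},x_j])<1/B$. By \eqref{eq:obstacle}, $U_a=a$ somewhere in that bin, and \eqref{eq:modulus} gives (c). For (d), let $x$ be the midpoint of a bin containing a minimizer of $U_a$. Then $g(x,\cdot)\le t_*$ on all of $Z$, so \eqref{eq:discrete} and \eqref{eq:modulus} give $e^{-B\Phi(a)}\lesssim w(x)\lesssim|b(x)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bounds.} Let $F$ be holomorphic on $D$, with $F\circ\psi^{-1}$ in the Hardy space $H^2$. The finite Blaschke product $b\circ\psi^{-1}$ has modulus one on the unit circle. The residue theorem gives
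\begin{equation}\label{eq:hermite}
F(x)-\sum_{y\in Z}F(y)L_y(x)=b(x)K(x),\qquad
K(x)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{F\circ\psi^{-1}(\zeta)}{b\circ\psi^{-1}(\zeta)}\,\frac{d\zeta}{\zeta-\psi(x)} .
\end{equation}
On $I$ we have $|K|+|K'|\le C\|F\circ\psi^{-1}\|_{H^2}$.

For $f\in\F$, take $F(z)=\int_{-1}^zf$. Convexity of $D$ gives $|F(z)|\le M|z+1|$. Also $\psi^{-1}\in H^2$, because its imaginary part is bounded. Thus $\|F\circ\psi^{-1}\|_{H^2}\le C$. Differentiating \eqref{eq:hermite} and using Lemma~\ref{lem:products}(a), we find that the bias of $\widetilde f(x)$ is $\lesssim w(x)$. Each $F_n(y)$ has standard deviation at most $n^{-1/2}=e^{-aB}$. By Lemma~\ref{lem:products}(b), the standard deviation of $\widetilde f(x)$ is also $\lesssim w(x)$. This proves the pointwise bound. The MISE bound follows because $w\le e^{-B\Phi(a)}$ on $I$.

\emph{Lower bounds.} Let $u=B^{-A}bv$, where $v=1$ or $v=\beta_x$, and $A$ is a large constant. Put $f_0=1/2$ and $f_1=1/2+u'$. We have $u(\pm1)=0$, and \eqref{eq:beta} gives $\sup_D|u'|\le CB^{1-A}$. So $f_1\in\F$ when $A$ is large. By Lemma~\ref{lem:products}(c), the $\chi^2$ divergence between the laws of one binned observation is
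\[
B\sum_{j=1}^B\{u(x_j)-u(x_{j-1})\}^2\le B^{C-2A}e^{-2aB}\le1/n ,
\]
again for large $A$. Thus (F1) applies.

The two choices of $v$ give $u'(x)=B^{-A}b'(x)$ and $u'(x)=B^{-A}b(x)\beta_x'(x)$. By Lemma~\ref{lem:products}(a), one of them satisfies $w(x)\lesssim|u'(x)|$. This proves the pointwise lower bound. For $v=1$, Lemma~\ref{lem:products}(d) gives $e^{-B\Phi(a)}\lesssim\max_I|u|\le\sqrt2\,\|u'\|$, which proves the MISE lower bound. The last assertion follows from the continuity of the concave function $\Phi$ on $(0,\infty)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
\begin{proof}
Let $\mathcal N$ be the set of points of $I$ within $n^{-\gamma}$ of an edge. Consider the experiment that reveals $X_i$ if $X_i\in\mathcal N$, and only its bin otherwise. The record in the proposition can be simulated from this experiment, so it suffices to bound the risk there.

Put $a_n=(\log n)/(2B)$, construct $b$ at level $a_n/N$, and let $u=B^{-A}b^N$. As before, $f_1=1/2+u'\in\F$ for large $A$. Within $n^{-\gamma}$ of an edge in $Z$, we have $|b|\lesssim n^{-\gamma}$ and $|b'|\lesssim1$. Within $n^{-\gamma}$ of any other edge, Lemma~\ref{lem:products}(a) and (c) give $|b|+|b'|\lesssim n^{-1/(2N)}$. Since $(N-1)\gamma\ge1/2$, in both cases
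\[
|u|+|u'|\le B^{C-A}n^{-1/2}\qquad\text{on }\mathcal N .
\]
For large $n$, each bin with $\mathcal N$ removed has probability at least $1/(2B)$ under $f_0=1/2$. The $\chi^2$ divergence for one observation is therefore at most
\[
2\int_{\mathcal N}(u')^2+8B^2\sup_{\mathcal N}u^2\le1/n
\]
when $A$ is large. By Lemma~\ref{lem:products}(d), $\|u'\|^2\ge B^{-C}e^{-2NB\Phi(a_n/N)}=n^{-\alpha(a/N)+o(1)}$. Now apply (F1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:ptk}}
\begin{proof}
For (i), let $\mathcal A$ send the values of $F$ at the edges to $\sum_{y\in Z}F(y)L_y$. The error bound follows from \eqref{eq:hermite} and Lemma~\ref{lem:products}(a). The bound on $\kappa(\mathcal A)$ follows from Lemma~\ref{lem:products}(b). For (ii), apply $\mathcal A$ to the samples of $F=b$ and of $F=0$. The triangle inequality gives
\[
\max_I|b|\le2e(\mathcal A)+\kappa(\mathcal A)\max_j|b(x_j)|,
\]
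and Lemma~\ref{lem:products}(c) and (d) complete the argument. The last assertion follows from (i) and (ii) with $a=s+t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
Write $v^*=\sup_\F\int f\,d\omega$ and $\tau_n=m_n^2/B$, and fix $\epsilon\in(0,1)$. Assume for now that $B/\log n\to\infty$. Then $\lambda_m^{-1}=n^{o(1)}$ whenever $m=O(m_n)$.

\emph{Upper bound.} Take $m=\lceil(1+\epsilon)m_n\rceil$ in \eqref{eq:est2}, and put $\mathcal L=\Gamma^{-1}P\Pi$. Then $\E\widehat f_m=\mathcal Lf$, $\mathcal LP=P$ and $\mathcal L\mathcal L^*=\Gamma^{-1}P$. By Proposition~\ref{prop:poly}(i), the operator norm of $\mathcal L$ is at most $\lambda_m^{-1/2}$. So (F3) gives
\[
\|\mathcal Lf-f\|\le C(1+\lambda_m^{-1/2})\rho^{-m}=o(n^{-1/2}).
\]
Denote the integral kernels of $\mathcal L$ and $P$ by the same letters. Then $\widehat f_m=n^{-1}\sum_i\mathcal L(\cdot,X_i)$, and
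\[
\Big\{n\int\mathrm{Var}\,\widehat f_m\Big\}^{1/2}
\le\Big\{\iint\mathcal L(x,y)^2f(y)\,dx\,dy\Big\}^{1/2}
\le\Big\{\int P(y,y)f(y)\,dy\Big\}^{1/2}+M^{1/2}\|\mathcal L-P\|_{\rm HS}.
\]
By (F4), the measures $P(y,y)\,dy/(m+1)$ converge weakly to $\omega$. Since $\F$ is bounded and equicontinuous on $I$, the integral on the right is at most $\{v^*+o(1)\}m$, uniformly over $\F$. The identities for $\mathcal L$ give $\|\mathcal L-P\|_{\rm HS}^2=\tr(\Gamma^{-1})-(m+1)$. Proposition~\ref{prop:poly}(ii) now yields
\begin{equation}\label{eq:upper}
\{nR(n,B)\}^{1/2}\le\big[\{1+\epsilon+o(1)\}v^*m_n\big]^{1/2}
+C\tau_n\exp\big[\{(1+\epsilon)^2+o(1)\}\tau_n/2\big].
\end{equation}
For raw data the same argument applies with $\mathcal L=P$, and the second term is absent.

\emph{Lower bound for raw data.} Let $f_0\in\F$ satisfy $\min_If_0>0$ and $\sup_D|f_0|<M$. Mixing with the constant $1/2$ shows that such densities are uniformly dense in $\F$. Take $m=\lfloor(1-\epsilon)m_n\rfloor$ and
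\[
f_\theta=f_0+\sum_{k=1}^m\theta_k\phi_k,\qquad|\theta_k|\le\delta=n^{-1/2}\log n .
\]
By (F3), $f_\theta-f_0\to0$ uniformly on $D$, so $f_\theta\in\F$ for large $n$. Let $H$ be $H_m(1/f_0)$ with the index $0$ deleted. Its eigenvalues lie between $1/M$ and $1/\min f_0$. The Fisher information is at most $\{1+o(1)\}nH$, and $\delta^{-2}=o(n)$. By Bessel's inequality, (F2) and (F4),
\[
nR(n,\infty)\ge\{1-o(1)\}\tr(H^{-1})=\{1-o(1)\}\,m\int f_0\,d\omega .
\]
Letting $\epsilon\to0$ and optimizing over $f_0$ proves $R(n,\infty)\sim v^*m_n/n$.

\emph{Lower bound for binned data.} Suppose that $\tau_n\to\infty$. With $m=\lfloor(1-\epsilon)m_n\rfloor$ and $q$ as in Proposition~\ref{prop:poly}(iii), put
\[
f_0=\frac12,\qquad f_1=\frac12+\frac{q}{\sqrt{2n}\,\|\Pi q\|}.
\]
By (F3) and Proposition~\ref{prop:poly}(i), $\sup_D|f_1-f_0|\le(m+1)\rho^m\lambda_m^{-1/2}n^{-1/2}\to0$. So $f_1\in\F$ for large $n$. The $\chi^2$ divergence for one binned observation is $2\|\Pi(f_1-f_0)\|^2=1/n$. By (F1),
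\begin{equation}\label{eq:lower}
nR(n,B)\ge c\exp\big[\{(1-\epsilon)^2-o(1)\}\tau_n\big].
\end{equation}

\emph{Conclusion.} Pass to subsequences on which $\tau_n$ is bounded or tends to infinity. Then \eqref{eq:upper}, \eqref{eq:lower} and $R(n,B)\ge R(n,\infty)$ give \eqref{eq:logrisk}, since $\epsilon$ is arbitrary. Next, $\tau_n/\log m_n\sim B_n^*/B$. If $\liminf B/B_n^*>1$, the second term in \eqref{eq:upper} is $o(m_n^{1/2})$ for all small $\epsilon$, and the ratio of risks tends to one.

Finally, let $\limsup B/B_n^*<1$, with no other condition on $B$. Replacing $B$ by a multiple refines the histogram and cannot increase the risk. Whenever $B<B_n^*/4$, replace it by a multiple in $[B_n^*/4,B_n^*/2]$. Then \eqref{eq:logrisk} applies and gives $nR(n,B)\ge m_n^{1+\epsilon'}$ for some $\epsilon'>0$ and all large $n$. So the ratio tends to infinity.
\end{proof}

\subsection{Proof of Corollary \ref{cor:small}}
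\begin{proof}
Let $a\to0$, and put $B=\lceil a^{-3}\rceil$ and $n=\lceil e^{2aB}\rceil$. Then $(\log n)/(2B)=a+O(1/B)$. The function $\Phi$ is $1$-Lipschitz, since it is concave and nondecreasing with $0<\Phi(a)<a$. So Theorem~\ref{thm:rate} gives
\[
\log\{nR(n,B)\}=2B\{a-\Phi(a)\}+O(\log B).
\]
Also $B/\log n\to\infty$ and $m_n^2/B\sim a^2B/(\log\rho)^2$. The latter is of order $1/a$, which dominates both $\log B$ and $\log m_n$. Comparison with \eqref{eq:logrisk} proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boundary}}
\begin{proof}
Transfer the problem to $[0,1]$, with the endpoint at $0$. This doubles the densities and multiplies the pointwise risks by four. Let $v_0$ be the supremum of $f(0)$ over the transferred class, and let $\mathcal R$ be the transferred minimax risk. For $\tau<\infty$ we show that
\begin{equation}\label{eq:endpoint}
n\mathcal R\sim v_0\,m_n^2\,Q(\tau).
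\end{equation}
The argument also covers raw data, with $\tau=0$, $\Pi$ the identity, $q_k=p_k$, $e_k=\sqrt{2k+1}$, and $\xi(u)=u$ below.

\emph{Size and concentration of $q^*$.} Let $m/m_n\to s\in(0,\infty)$, and take $q^*$ and $S_m$ from \eqref{eq:qstar}. The numbers $t_k$, $k\le m$, are bounded. So \eqref{eq:ek} gives $e_k^2=\{1+o(1)\}(2k+1)h(t_k)$ uniformly in $k\le m$. A Riemann sum then gives
\[
S_m\sim m^2Q(s^2\tau).
\]

Let $\xi(u)$ be the midpoint of the bin containing $u$. The function $\Pi q_k$ is a polynomial of degree $k$ in $\xi$, with the same leading coefficient as $q_k$. These functions are orthonormal, so they satisfy a three-term recurrence. By symmetry, $\langle\xi\Pi q_k,\Pi q_k\rangle=1/2$. The off-diagonal coefficient is the ratio of consecutive leading coefficients, so \eqref{eq:lead} gives
\[
\langle\xi\Pi q_k,\Pi q_{k-1}\rangle=-d_k,\qquad
d_k=\frac{k\,(1-k^2/B^2)^{1/2}}{2\,(4k^2-1)^{1/2}} .
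\]
Uniformly for $\sqrt m\le k\le m$, we have $d_k\to1/4$ and $e_k/e_{k-1}\to1$. Smaller indices contribute $O(m)$ to the sums below. Hence
\[
\int\xi\,(\Pi q^*)^2=\frac12\sum_{k=1}^me_k^2-2\sum_{k=2}^md_ke_ke_{k-1}=o(S_m).
\]
Therefore the probability measures $(\Pi q^*)^2\,du/S_m$ converge weakly to the point mass at $0$.

\emph{Upper bound.} Take $s=1+\epsilon$. Expanding \eqref{eq:est2} in the basis $(q_k)$ gives
\[
\widehat f_m(0)=1+\frac1n\sum_{i=1}^n(\Pi q^*)(X_i).
\]
The functional $f\mapsto\int f\,(1+\Pi q^*)$ equals $f(0)$ on $\Pm$. By (F3), the bias is at most $C(1+S_m^{1/2})\rho^{-m}=o(n^{-1/2})$. The variance is at most $n^{-1}\int(\Pi q^*)^2f\le\{v_0+o(1)\}S_m/n$, uniformly over the class, by the weak convergence above and equicontinuity.

\emph{Lower bound.} Take $s=1-\epsilon$, and let $f_0$ be the transfer of a positive density in $\F$ whose supremum on $D$ is less than $M$. Put
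\[
f_\theta=f_0+\theta q^*/S_m,\qquad|\theta|\le\delta=mn^{-1/2}\log n ,
\]
so that $f_\theta(0)=f_0(0)+\theta$. By (F3) and Proposition~\ref{prop:poly}(i), $f_\theta-f_0\to0$ uniformly on the transferred ellipse. So $f_\theta$ lies in the class for large $n$. The Fisher information of the counts is
\[
\frac n{S_m^2}\int\frac{(\Pi q^*)^2}{\Pi f_\theta}=\frac{\{1+o(1)\}\,n}{S_m\,f_0(0)},
\]
and $\delta^{-2}=o(n/S_m)$. By (F2), $n\mathcal R\ge\{1-o(1)\}S_mf_0(0)$. Optimizing over $f_0$ and letting $\epsilon\to0$ in both bounds proves \eqref{eq:endpoint}.

If $\tau=\infty$, then for each $\tau'\in(0,\infty)$ there are multiples $B'$ of $B$ with $m_n^2/B'\to\tau'$. Refinement cannot increase the risk, so the lower limit of the ratio of risks is at least $Q(\tau')$. Now let $\tau'\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adcock et al.(2019)]{Adcock:2019}
Adcock, B., Platte, R.~B., and Shadrin, A.~(2019). Optimal sampling rates for approximating analytic functions from pointwise samples. \textit{IMA Journal of Numerical Analysis}, \textbf{39}: 1360--1390.

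\bibitem[Adcock and Shadrin(2023)]{Adcock:2023}
Adcock, B.~and Shadrin, A.~(2023). Fast and stable approximation of analytic functions from equispaced samples via polynomial frames. \textit{Constructive Approximation}, \textbf{57}: 257--294.

\bibitem[Beckermann and Gryson(2010)]{Beckermann:2010}
Beckermann, B.~and Gryson, A.~(2010). Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. \textit{Constructive Approximation}, \textbf{32}: 393--428.

\bibitem[Boneva et al.(1971)]{Boneva:1971}
Boneva, L.~I., Kendall, D., and Stefanov, I.~(1971). Spline transformations: Three new diagnostic aids for the statistical data-analyst. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{33}: 1--71.

\bibitem[Coppersmith and Rivlin(1992)]{Coppersmith:1992}
Coppersmith, D.~and Rivlin, T.~J.~(1992). The growth of polynomials bounded at equally spaced points. \textit{SIAM Journal on Mathematical Analysis}, \textbf{23}: 970--983.

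\bibitem[Demanet and Townsend(2019)]{Demanet:2019}
Demanet, L.~and Townsend, A.~(2019). Stable extrapolation of analytic functions. \textit{Foundations of Computational Mathematics}, \textbf{19}: 297--331.

\bibitem[Derriennic(1981)]{Derriennic:1981}
Derriennic, M.-M.~(1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \textit{Journal of Approximation Theory}, \textbf{31}: 325--343.

\bibitem[Dragnev and Saff(1997)]{Dragnev:1997}
Dragnev, P.~D.~and Saff, E.~B.~(1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \textit{Journal d'Analyse Math\'ematique}, \textbf{72}: 223--259.

\bibitem[Duren(1983)]{Duren:1983}
Duren, P.~L.~(1983). \textit{Univalent Functions}. Springer.

\bibitem[Fisher and Micchelli(1980)]{Fisher:1980}
Fisher, S.~D.~and Micchelli, C.~A.~(1980). The $n$-width of sets of analytic functions. \textit{Duke Mathematical Journal}, \textbf{47}: 789--801.

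\bibitem[Freedman and Diaconis(1981)]{Freedman:1981}
Freedman, D.~and Diaconis, P.~(1981). On the histogram as a density estimator: $L_2$ theory. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, \textbf{57}: 453--476.

\bibitem[Gill and Levit(1995)]{Gill:1995}
Gill, R.~D.~and Levit, B.~Y.~(1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, \textbf{1}: 59--79.

\bibitem[Grenander and Szeg\H{o}(1958)]{Grenander:1958}
Grenander, U.~and Szeg\H{o}, G.~(1958). \textit{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem[Hall and Wand(1996)]{Hall:1996}
Hall, P.~and Wand, M.~P.~(1996). On the accuracy of binned kernel density estimators. \textit{Journal of Multivariate Analysis}, \textbf{56}: 165--184.

\bibitem[Ibragimov(2001)]{Ibragimov:2001}
Ibragimov, I.~(2001). Estimation of analytic functions. In \textit{State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series, \textbf{36}: 359--383.

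\bibitem[Lupa\c{s}(1972)]{Lupas:1972}
Lupa\c{s}, A.~(1972). \textit{Die Folge der Betaoperatoren}. Dissertation, Universit\"at Stuttgart.

\bibitem[Minnotte(1998)]{Minnotte:1998}
Minnotte, M.~C.~(1998). Achieving higher-order convergence rates for density estimation with binned data. \textit{Journal of the American Statistical Association}, \textbf{93}: 663--672.

\bibitem[Platte et al.(2011)]{Platte:2011}
Platte, R.~B., Trefethen, L.~N., and Kuijlaars, A.~B.~J.~(2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. \textit{SIAM Review}, \textbf{53}: 308--318.

\bibitem[Rakhmanov(1996)]{Rakhmanov:1996}
Rakhmanov, E.~A.~(1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \textit{Sbornik: Mathematics}, \textbf{187}: 1213--1228.

\bibitem[Rakhmanov(2007)]{Rakhmanov:2007}
Rakhmanov, E.~A.~(2007). Bounds for polynomials with a unit discrete norm. \textit{Annals of Mathematics}, \textbf{165}: 55--88.

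\bibitem[Scott(1979)]{Scott:1979}
Scott, D.~W.~(1979). On optimal and data-based histograms. \textit{Biometrika}, \textbf{66}: 605--610.

\bibitem[Sturges(1926)]{Sturges:1926}
Sturges, H.~A.~(1926). The choice of a class interval. \textit{Journal of the American Statistical Association}, \textbf{21}: 65--66.

\bibitem[Tenkorang et al.(2025)]{Tenkorang:2025}
Tenkorang, N., Ohene-Obeng, K.~A., and Su, X.~(2025). Kernel density estimation and convolution revisited. arXiv:2510.19960.

\bibitem[Trefethen(2013)]{Trefethen:2013}
Trefethen, L.~N.~(2013). \textit{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Tsybakov(2009)]{Tsybakov:2009}
Tsybakov, A.~B.~(2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Van Trees(1968)]{vanTrees:1968}
Van Trees, H.~L.~(1968). \textit{Detection, Estimation, and Modulation Theory, Part I}. Wiley.

\bibitem[Wahba(1975)]{Wahba:1975}
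Wahba, G.~(1975). Interpolating spline methods for density estimation I: Equi-spaced knots. \textit{Annals of Statistics}, \textbf{3}: 30--48.

\end{thebibliography}
\end{document}
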